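# Optimal Admission of Inelastic Flows with Random Values: Cascade Bounds, Exact Algorithms, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—**When real-time flows share a network with elastic flows, utility maximization is NP-hard, and link prices need not support the optimum. This paper locates the limit of exact optimization when the values of the real-time flows are independent with bounded densities and every admission set is feasible. The limit is expressed by an interaction index $\kappa$, which compares the price sensitivity of real-time demand with that of elastic demand.**

**First, for every fixed $\kappa<1$ and on any topology, an arrival or departure changes at most $1/(1-\kappa)$ optimal decisions in expectation, with an exponential tail. If decisions are revocable and events are chosen independently of the values, a causal polynomial-time algorithm maintains the exact global optimum with high probability, whatever the duality gap. When each elastic flow uses one link, the sources can compute the optimum in logarithmically many rounds of local messages of polynomial size. Second, for every $\kappa>1$ there are networks of index at most $\kappa$ on which approximation within some constant factor is NP-hard under randomized reductions. There are also networks on which one arrival changes $\Omega(\sqrt n)$ of the $n$ decisions in expectation.**

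**Keywords:** Admission control, Inelastic flows, Network utility maximization, Nonconvex optimization, Smoothed analysis.

## I. Introduction and Review

### A. Overview

Chiang, Zhang, and Hande [1] asked how much of the price-based theory of rate allocation [3] survives for inelastic traffic. They tied the success of the canonical price algorithm to continuity of demand at the optimal prices, a condition that forces zero duality gap. For mixtures of real-time and elastic flows they proposed an admission heuristic, and they listed causality and smoothness of the optimal allocation among the open issues.

This paper concerns what can be done when that condition fails. Can the global optimum still be computed? Can it be followed as flows come and go, or can one arrival overturn decisions throughout the network?

For independent random values, these questions share a threshold. Below it, changes in the optimum obey the bounds of a subcritical branching process (Theorem 1), and the optimum can be found exactly with high probability (Theorems 2 and 3). Above it, both properties fail on suitable networks (Theorem 4). The tractable regime contains networks of any size and route length in which each link carries as many real-time flows as elastic ones.

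The threshold is sharp for the class of networks with a given index. An individual network above it may still be easy.

### B. Admission control and link prices

Link $l$ has capacity $c_l$. Elastic flow $i$ has route $L(i)$ and a concave increasing utility $U_i$. Real-time flow $r$, from a set $R$ of $n$ flows, has route $L(r)$, rate $v_r$, and value $u_r$. Problem (10) of [1] is

$$\begin{array}{ll}\text{maximize}&\sum_iU_i(x_i)+\sum_r a_ru_r\\ \text{subject to}&\sum_{i:l\in L(i)}x_i+\sum_{r:l\in L(r)}a_rv_r\le c_l,\quad\forall l,\\ &\mathbf x\succeq0,\quad a_r\in\{0,1\}.\end{array}\tag{1}$$

The price-based rule admits $r$ when its dual optimal path price is at most $u_r/v_r$. This rule can fail on a single link.

**Example 1.** A link of capacity 2 carries one elastic flow with utility $\ln x$ and one real-time flow of rate 1 and value $u$. For every $u\in(1/2,1)$, the dual optimal price equals $u$ and the duality gap is positive. The rule admits the flow throughout this interval, although rejection is optimal for $u<\ln2$.

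Earlier approaches to nonconcave utility maximization include capacity conditions that restore convergence [2], asymptotically optimal heuristics [4], convex relaxations [5], [6], distributed convergence to stationary points [7], and bounds on the duality gap [8]. They do not guarantee an exact optimum in polynomial time on large networks with a positive gap.

### C. Optimization with random values

We use the bounded-density model of smoothed analysis. Beier and Vöcking [9] showed that arbitrarily small perturbations do not make strongly NP-hard binary problems tractable, under standard complexity assumptions. The question here is how much randomness does.

The closest work is by Gamarnik, Goldberg, and Weber [10]. They used correlation decay to obtain decentralized approximation schemes for pairwise objectives on bounded-degree graphs with random rewards. For uniform rewards and degree $\Delta$, they require the ratio of edge rewards to node rewards to be $O(\Delta^{-2})$. They also proved a hardness result for randomly weighted independent sets at large degree. Helmuth *et al.* [11] gave counting and sampling algorithms for Ising models on sparse graphs with sufficiently strong random fields. Neither work identifies a threshold. Our condition permits ratios of order $\Delta^{-1}$, with the optimal constant. It also permits unbounded degrees and interactions of every order, both of which occur in (1).

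Several of our ideas have precedents. The index is modeled on Dobrushin's uniqueness condition [12]. The threshold is analogous to that of Weitz [13] and Sly [14] for counting independent sets, and our reduction follows Sly in coupling two-phase bipartite gadgets. Our cascades are a form of the critical droplets of spin glass theory [15]. Deriving tails from tree bounds goes back to Aizenman and Newman [16].

## II. Flows with Random Values: Optimization Framework

### A. Model and interaction index

We write $A+s$ for $A\cup\{s\}$, $A-s$ for $A\setminus\{s\}$, and $u(A)$ for $\sum_{r\in A}u_r$, and similarly for other vectors.

Let $f(A)$ be the optimal elastic utility when the set $A\subseteq R$ is admitted. Evaluating $f(A)$ is a concave problem of the kind solved by the canonical algorithm. Problem (1) is to maximize

$$H(A)=f(A)+u(A).$$

**Assumption 1.** The value $f(A)$ is finite for every $A\subseteq R$. Flows are then rejected because of the harm they do to elastic traffic. Appendix A shows how some overloaded networks reduce to this case.

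**Assumption 2.** The values $u_r$ are independent, and $u_r$ has a density bounded by $\phi_r$. All other data are deterministic.

When the flows in $S\subseteq R$ are present, the optimal admission set $A^*(S)$ maximizes $H$ over subsets of $S$. It is almost surely unique.

Let $J^+,J^-$ be symmetric nonnegative matrices with zero diagonal such that, for all distinct $s,t\notin A$,

$$-J^-_{st}\le f(A+s+t)-f(A+s)-f(A+t)+f(A)\le J^+_{st}.\tag{2}$$

Put $J=J^++J^-$ and $M_{st}=J_{st}\phi_t$. The *interaction index* is

$$\max_s\sum_tM_{st}.\tag{3}$$

Throughout, $\kappa>0$ denotes an upper bound on the index. Algorithms are given $J$, $\kappa$, the realized values, and access to $f$.

### B. When is the index below one?

Suppose the box of residual capacities $\prod_l[c_l-\sum_{r:l\in L(r)}v_r,\ c_l]$ lies in the positive orthant, and that the elastic optimum saturates every link at every point of the box. Suppose also that, over the resulting range of optimal path prices, the demand of elastic flow $i$ is single-valued with secant slopes in $[-e_i^+,-e_i^-]$. Define

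$$h_l=\sum_{i:l\in L(i)}e_i^-,\qquad q_{lk}=\sum_{i:l,k\in L(i)}e_i^+\ \ (k\ne l),\qquad b_l=\sum_{r:l\in L(r)}\phi_rv_r,$$

and assume $h_l>0$. The following bounds are proved in Appendix A.

**Proposition 1.** (a) If every elastic flow uses one link, we may take
$$\kappa=\max_r\ v_r\sum_{l\in L(r)}b_l/h_l.$$
(b) If $\sum_{k\ne l}q_{lk}\le\theta h_l$ for all $l$, with $\theta<1$, we may take
$$\kappa=\frac{2}{1-\theta}\,\max_r\big(v_r|L(r)|\big)\,\max_l\frac{b_l}{h_l}.$$

Both bounds are unchanged when all flows are replicated and capacities are scaled in proportion.

**Example 2.** Take any topology and any $N,d\ge1$. Each link has capacity $2N$. It carries $N$ single-link flows with utility $\ln x$ and at most $N$ real-time flows. Each real-time flow has rate 1, a route of $d$ links, and a value uniform on $[0,2d]$.

Link prices lie in $[1/2,1]$, so we may take $h_l=N$, while $b_l\le N/(2d)$. Hence $\kappa=1/2$. Example 1 is the case $N=d=1$, so a small index does not imply zero duality gap.

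## III. Below the Threshold: Cascade Bounds and Optimal Algorithms

Assumptions 1 and 2 are in force throughout this section.

### A. How far does an arrival propagate?

Fix $S\subseteq R$ and $r\notin S$. Among subsets of $S+r$, let $A^0$ be the best one without $r$ and $A^1$ the best one with $r$. The *cascade* of $r$ is the symmetric difference $D=A^0\triangle A^1$. When $r$ arrives or departs, the optimal set either stays the same or changes exactly on $D$.

**Theorem 1.** Let $\kappa<1$ and $I=\kappa-1-\ln\kappa>0$. Then

$$\mathbb P(t\in D)\le\sum_{j\ge0}(M^j)_{rt},\qquad \mathbb E|D|\le\frac1{1-\kappa},\qquad \mathbb P(|D|\ge k)\le\frac{e^{-Ik}}{\kappa}.$$

The mean $1/(1-\kappa)$ and the rate $I$ are those of the total size of a branching process with Poisson($\kappa$) offspring.

A cascade need not arise from successive profitable moves, because a group of changes can be profitable when none of its parts is. The proof, in Appendix B, instead extracts a tree from an auxiliary minimum-cost flow problem.

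### B. Maintaining the exact optimum

By Theorem 1, it suffices to search for cascades of size at most $K=O(\log n)$. Direct enumeration takes about $n^K$ steps. Restricting to connected sets does not help, since every pair of flows may interact. We give a test that few sets pass, but that passes enough pieces of $D$ for $D$ to be assembled from them.

Write $J(B,B')=\sum_{s\in B,t\in B'}J_{st}$. For a nonempty $B\subseteq S$ and a *pivot* $w\in(S+r)\setminus B$, let $\Lambda=\Lambda(B,w)$ be the matrix indexed by $B$ with

$$\Lambda_{ss}=J(\{s\},B+w),\qquad \Lambda_{st}=-J_{st}\quad(s\ne t).$$

It is positive semidefinite. If $\det\Lambda>0$, define a finite set $\mathcal Z(\Lambda)$ of nonnegative vectors as follows. Let $k=|B|$, and take any nonnegative integers $j_1,\dots,j_k$ with sum at most $2K+k$. For $i=1,\dots,k$ in turn, add to the $i$th diagonal entry the amount $z_i$ that multiplies the current determinant by $2^{j_i}$. The set $\mathcal Z(\Lambda)$ consists of all vectors $z$ obtained in this way.

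Given the current admission set $A$, we say that $B$ *passes* if, for some pivot $w$ with $\det\Lambda>0$ and some $z\in\mathcal Z(\Lambda)$,

$$0\le H(A)-H(A\triangle B')\le J\big(B',(B+w)\setminus B'\big)+z(B'),\qquad\forall B'\subseteq B.\tag{4}$$

**Algorithm 1: Cascade assembly.** Flow $r$ arrives or departs, $S$ is the set of other flows present, and $A$ is the current admission set. If a rejected flow departs, nothing is done. Otherwise, given a failure probability $\delta_0$, set $K=\min\{n,\lceil I^{-1}\ln(2/(\kappa\delta_0))\rceil\}$.

1. Start a list with the empty set and all singletons of $S$.
2. Add any union of two listed sets that has fewer than $K$ elements and passes. Continue until no new set can be added. Abort if the list has more than $n+2n\,2^{11K}/\delta_0$ members.
3. Let $A'$ be the best of the sets $A\triangle(B+r)$ with $B$ listed. On an arrival, adopt the better of $A$ and $A'$. On a departure, adopt $A'$.

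**Theorem 2.** Let $\kappa<1$ and $\delta\in(0,1)$. Consider $n_e$ arrivals and departures, fixed independently of the values, starting with no real-time flows present. With probability at least $1-\delta$, Algorithm 1 with $\delta_0=\delta/n_e$ holds the globally optimal admission set after every event. Each event takes at most $n^4(2n_e/\delta)^C$ arithmetic operations and evaluations of $f$, where $C$ depends only on $\kappa$.

The proof is in Appendix C, which also shows that polynomial precision suffices. Inserting the $n$ flows one at a time solves (1).

The algorithm uses no information about which events come next. If utility accrues over time at rate $H$ and decisions can be revised at no cost, it therefore matches a clairvoyant controller with probability at least $1-\delta$. By Theorem 1, the optimum revises at most $\kappa/(1-\kappa)$ other decisions per event in expectation. In Example 2, this is one decision.

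Theorems 1 and 2 use nothing about $f$ except (2), so they hold for arbitrary set functions.

**Example 3.** Maximize $\sum_{s<t}\beta_{st}\sigma_s\sigma_t+\sum_sg_s\sigma_s$ over $\sigma\in\{\pm1\}^n$, where the fields $g_s$ are independent with densities at most $\phi$. Substituting $\sigma=2a-1$ gives $\kappa=2\phi\max_s\sum_t|\beta_{st}|$. For any fixed $\kappa<1$, Ising ground states can thus be computed in polynomial time with high probability, on every graph and for couplings of either sign.

### C. Distributed implementation

Suppose every elastic flow uses one link. Real-time routes remain arbitrary. Then $f$ is a sum of link terms, and we may take $J_{st}=0$ unless $s$ and $t$ share a link. Call two flows *adjacent* if they share a link. In one *round*, each source exchanges messages with the links on its route.

**Algorithm 2: Local admission.** Let $\rho\ge0$ be the least integer with $n\kappa^{\rho+1}/(1-\kappa)\le\delta/2$. Each source $t$ does the following.

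1. Collect the data of the set $S_t$ of real-time flows within distance $\rho$ of $t$, and of the links they use.
2. Compute $A^*(S_t)$ by Theorem 2, with failure probability $\delta/(2n)$.
3. Transmit if and only if $t\in A^*(S_t)$.

**Theorem 3.** Fix $\kappa<1$ and suppose every elastic flow uses one link. With probability at least $1-\delta$, Algorithm 2 admits exactly $A^*(R)$. It uses $O(\log(2n/\delta))$ rounds, messages of polynomial size, and local computation polynomial in $n/\delta$.

The proof is in Appendix D.

## IV. Above the Threshold: Hardness and Instability

The constant 1 cannot be increased, even for simple traffic. Call a network *elementary* if every link has capacity 2 and carries exactly the following flows: two real-time flows of rate 1, and one single-link elastic flow with a concave quadratic utility. We also require the values to be independent and uniform on intervals of length 1.

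**Theorem 4.** Fix $\kappa>1$.

(a) There are constants $\varepsilon>0$ and $d$ with the following property. Suppose a randomized polynomial-time algorithm attains a fraction $1-\varepsilon$ of the optimal utility, with probability at least $2/3$, on every elementary network of index at most $\kappa$ with routes of at most $d$ links. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) For all large even $n$, there are an elementary network of index at most $\kappa$ with $n$ real-time flows and routes of $n/2$ links, a set $S$, and a flow $r$ such that
$$\mathbb E\,|A^*(S)\triangle A^*(S+r)|=\Omega(\sqrt n).$$

The probability in (a) is over the values and the algorithm's random choices. The proof is in Appendix E.

## V. Concluding Remarks

Under Assumptions 1 and 2, the interaction index separates two regimes:

- Below one, optimal decisions are stable under arrivals and departures. They can be maintained exactly in polynomial time with high probability, even when no link prices support them.
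- Above one, there are networks with unbounded expected cascades, and networks on which near-optimal admission is intractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The case $\kappa=1$ remains open. The exponent in Theorem 2 is large and grows as $\kappa$ approaches one, and the algorithm does not certify its output. Irrevocable admission and general sigmoidal utilities are not treated here.

## Appendix A: Proof of Proposition 1

*Proof:* Let $W(y)$ be the optimal elastic utility at residual capacities $y$. Let $\lambda,\lambda'$ be optimal prices at two points $y,y'$ of the box. Saturation gives

$$y_l-y'_l=-\sum_{i:l\in L(i)}e_i\sum_{k\in L(i)}(\lambda_k-\lambda'_k)$$

for some $e_i\in[e_i^-,e_i^+]$. Therefore

$$h_l|\lambda_l-\lambda'_l|\le|y_l-y'_l|+\sum_{k\ne l}q_{lk}|\lambda_k-\lambda'_k|.$$

Let $\Gamma=(\operatorname{diag}h-q)^{-1}$, where $q_{ll}=0$. By the Neumann series, $\Gamma$ is nonnegative and $(\Gamma b)_l\le(1-\theta)^{-1}\max_kb_k/h_k$. Also $|\lambda-\lambda'|\le\Gamma|y-y'|$ coordinatewise. In particular, prices are unique and equal $\nabla W$.

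The loss from admitting $s$ is $v_s$ times the average of its path price along a segment in the box. Admitting $t$ shifts this segment by $v_t$ on the links of $L(t)$. Hence the mixed difference in (2) has absolute value at most

$$v_sv_t\sum_{l\in L(s)}\sum_{k\in L(t)}\Gamma_{lk}.$$

Take this as both $J^+_{st}$ and $J^-_{st}$. Then $\sum_tM_{st}\le2v_s\sum_{l\in L(s)}(\Gamma b)_l$, which gives (b). In case (a), $\Gamma=\operatorname{diag}(1/h_l)$ and $W=\sum_lW_l(y_l)$ with each $W_l$ concave. Mixed differences are then nonpositive, so we may take $J^+=0$. ■

*Overloaded links.* Suppose elastic flows use single links and $u_r/v_r\le\bar p$ for all $r$. Suppose each link has a level $y_l^0\le c_l$ such that $W_l'$ is $(1/h_l)$-Lipschitz on $[y_l^0,c_l]$ and $W_l'(y_l^0)>\bar p+\max_rv_r/h_l$.

Replace $W_l$ on $(-\infty,y_l^0)$ by its tangent at $y_l^0$. The new objective is finite, dominates the old one, and obeys the bound in (a). Its optimum leaves at least $y_l^0$ on each link, since otherwise dropping an admitted flow $r$ on that link would gain more than $\bar pv_r\ge u_r$. The two problems therefore have the same optimum.

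## Appendix B: Proof of Theorem 1

For a flow $y$ on a directed graph, let $\partial y(s)$ be the net outflow at $s$. We use two standard facts.

**Fact 1** (Gale [17]). Supplies $m$ summing to zero equal $\partial y$ for some nonnegative flow within the capacities if and only if, for every vertex set $B$, $m(B)$ is at most the capacity leaving $B$.

**Fact 2** ([18], Chapter 11). A feasible minimum-cost flow problem with finite capacities and costs $\gamma$ on a connected graph has an optimal flow $y$, a spanning tree $\mathcal T$, and potentials $\pi$ with the following properties. The reduced costs $\gamma^\pi_e=\gamma_e-\pi_{\text{tail}(e)}+\pi_{\text{head}(e)}$ vanish on $\mathcal T$. The flow is zero where $\gamma_e^\pi>0$ and at capacity where $\gamma_e^\pi<0$.

For a rooted tree $T$, let $\mathrm{wt}(T)$ be the product of $M_{st}$ over its parent-child pairs $(s,t)$.

**Lemma 1.** There is a spanning tree $\mathcal T$ of $D$, determined by the values, such that every fixed tree $T$ rooted at $r$ satisfies $\mathbb P(T\subseteq\mathcal T)\le\mathrm{wt}(T)$.

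*Proof:* *Step 1: constructing the tree.* For $s\in D$, let $\sigma_s=1$ if $s\in A^1$, and $\sigma_s=-1$ otherwise. Let $J^\sigma_{st}$ equal $J^+_{st}$ if $\sigma_s=\sigma_t$, and $J^-_{st}$ otherwise. Put $G(B)=H(A^0\triangle B)$ for $B\subseteq D$. By (2), every mixed difference of $G$ in $s,t$ is at most $J^\sigma_{st}$.

Fix an order on $R$. Direct each edge of the complete graph on $D$ from its larger to its smaller endpoint, and give it capacity $J^\sigma_{st}$. Let $\mathrm{out}(B)$ and $\mathrm{in}(B)$ be the capacities leaving and entering $B$. With $D_{<s}=\{t\in D:t<s\}$, define

$$m_s=G(D_{<s}+s)-G(D_{<s}),\qquad s\in D-r.$$

Let $B\subseteq D-r$. Add its elements to $\emptyset$ in increasing order. The increment of $G$ at $s$ is at least $m_s-\sum_{t\in D\setminus B,\,t<s}J^\sigma_{st}$. By optimality of $A^0$,

$$0\ge G(B)-G(\emptyset)\ge m(B)-\mathrm{out}(B).$$

Now add them to $D\setminus B$ in increasing order. The increment at $s$ is at most $m_s+\sum_{t\in D\setminus B,\,t>s}J^\sigma_{st}$. By optimality of $A^1$,

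$$0\le G(D)-G(D\setminus B)\le m(B)+\mathrm{in}(B).$$

Set $m_r=-m(D-r)$. The two inequalities give the condition of Fact 1 for sets without and with $r$, respectively. So the supplies $m$ are feasible.

Assign distinct powers of two as costs to all pairs in $R$, once and for all. Let $\mathcal T$ be the first tree, in a fixed order, that satisfies Fact 2, and normalize $\pi_r=0$. Each edge outside $\mathcal T$ has nonzero reduced cost, because that cost is a signed sum of distinct powers of two around a cycle.

*Step 2: conditioning.* Let $F$ be the vertex set of $T$. Fix signs on $F$ with $\sigma_r=1$, and condition on the values outside $F$. Consider the event that $T\subseteq\mathcal T$ with these signs.

On this event, $A^0\cap F$ and $A^1\cap F$ are fixed. Each of $A^0\setminus F$ and $A^1\setminus F$ is the almost surely unique maximizer of an objective that does not involve the values in $F$. Hence $A^0$, $A^1$, $D$, all capacities, and all $m_s$ with $s\notin F$ are fixed. For $s\in F-r$, $m_s$ equals $\sigma_su_s$ plus a fixed constant.

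*Step 3: the flow outside $T$ is fixed.* Take two outcomes in the event, with solutions $(y,\pi,\mathcal T)$ and $(y',\pi',\mathcal T')$. Both trees contain $T$, so $\pi=\pi'$ on $F$. Also $\partial y=\partial y'$ outside $F$. Thus

$$\sum_e\gamma^\pi_e(y'_e-y_e)+\sum_e\gamma^{\pi'}_e(y_e-y'_e)=\sum_s(\pi'_s-\pi_s)\big(\partial y'(s)-\partial y(s)\big)=0.$$

Every term on the left is nonnegative by Fact 2, so every term vanishes. It follows that $y=y'$ outside $\mathcal T$.

Removing an edge of $\mathcal T\setminus T$ from $\mathcal T$ cuts off a set disjoint from $F$. The net outflow of $y'-y$ from that set is zero, so $y=y'$ on that edge too.

*Step 4: volume.* The vector $(m_s)_{s\in F-r}$ therefore lies in a fixed translate of the image under $\partial$ of the box $\prod_{e\in T}[0,J^\sigma_e]$. The incidence matrix of $T$ with row $r$ deleted has determinant $\pm1$, so this image has volume $\prod_{e\in T}J_e^\sigma$. The event has probability at most

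$$\prod_{s\in F-r}\phi_s\prod_{e\in T}J^\sigma_e.$$

Sign patterns with $\sigma_r=1$ correspond bijectively to choices of "equal" or "unequal" on the edges of $T$. Summing over them replaces each $J_e^\sigma$ by $J_e^++J_e^-=J_e$. ■

*Proof of Theorem 1:* If $t\in D$, then $\mathcal T$ contains a path from $r$ to $t$. Summing Lemma 1 over paths gives the first bound. Summing over $t$ gives the second.

Let $\mu=e^I-1=e^{\kappa-1}/\kappa-1$. Let $Y_s^j$ be the sum of $\mu^{|X|}\mathrm{wt}(T)$ over all trees $T$ rooted at $s$ of height at most $j$, and all vertex subsets $X$ of $T$ that contain every childless vertex. Then $Y_s^0=\mu\le1/\kappa-1$. Decomposing at the root and allowing the subtrees to overlap gives

$$Y_s^{j+1}\le\mu+(1+\mu)\Big[\prod_t(1+M_{st}Y_t^j)-1\Big]\le(1+\mu)\,e^{\kappa\max_tY_t^j}-1.$$

By induction, $Y_s^j\le1/\kappa-1$ for all $j$.

For a nonempty $X\subseteq D$, the paths in $\mathcal T$ from $r$ to $X$ form a tree whose childless vertices lie in $X$. By Lemma 1,

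$$\mathbb E\,e^{I|D|}=1+\mathbb E\sum_{\emptyset\ne X\subseteq D}\mu^{|X|}\le1+Y_r^n\le1/\kappa.$$

Markov's inequality gives the third bound. ■

## Appendix C: Proof of Theorem 2

Let $\tau(V)$ be the sum of $\prod_{e\in T}J_e$ over spanning trees $T$ of $V$. The matrix-tree theorem gives $\det\Lambda(B,w)=\tau(B+w)$. Likewise, $\det(\Lambda+\operatorname{diag}z)$ is the spanning tree sum after $z_s$ is added to the weight of each edge $sw$.

We first analyze one event, with the list built from $A=A^0$ for an arrival and from $A=A^1$ for a departure.

**Lemma 2.** Let $\det\Lambda>0$ and $k=|B|$.

(i) The set $\mathcal Z(\Lambda)$ has at most $2^{2K+2k}$ members, and each satisfies $\det(\Lambda+\operatorname{diag}z)\le2^{2K+k}\det\Lambda$.

(ii) If $\bar z\succeq0$ and $\det(\Lambda+\operatorname{diag}\bar z)\le4^K\det\Lambda$, then some $z\in\mathcal Z(\Lambda)$ satisfies $z\succeq\bar z$.

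*Proof:* There are $\binom{2K+2k}{k}$ choices of $(j_i)$, and the determinant grows by the factor $2^{\sum j_i}$. This proves (i).

For (ii), choose each $j_i\ge0$ in turn as small as possible subject to $z_i\ge\bar z_i$. Let $P$ and $\bar P$ be $\Lambda$ with the first $i-1$ entries of $z$ and of $\bar z$ added to the diagonal. Adding $a$ to the $i$th diagonal entry of $P$ multiplies its determinant by $1+a(P^{-1})_{ii}$. Since $P-\bar P$ is positive semidefinite,

$$2^{j_i}\le2\big(1+\bar z_i(P^{-1})_{ii}\big)\le2\big(1+\bar z_i(\bar P^{-1})_{ii}\big).$$

Multiplying over $i$ gives $2^{\sum j_i}\le2^k\det(\Lambda+\operatorname{diag}\bar z)/\det\Lambda\le2^{2K+k}$. ■

**Lemma 3.** Almost surely, if $|D|\le K$ and the algorithm does not abort, then $D-r$ is listed.

*Proof:* Put $G(B)=H(A\triangle B)$. For $B'\subseteq D-r$, optimality of $A^0$ and $A^1$ gives $G(B')\le G(\emptyset)$ and $G(D\setminus B')\le G(D)$. The quantity

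$$[G(D)-G(D\setminus B')]+[G(\emptyset)-G(B')]$$

is a sum of mixed differences, one for each pair in $B'\times(D\setminus B')$. Hence

$$0\le H(A)-H(A\triangle B')\le J(B',D\setminus B').\tag{5}$$

For a nonempty $B\subseteq D-r$ and $w\in D\setminus B$, put $\bar z_s=J(\{s\},D\setminus(B+w))$. Call $(B,w)$ *good* if $\det(\Lambda+\operatorname{diag}\bar z)\le4^K\det\Lambda$. If $(B,w)$ is good and $\det\Lambda>0$, then $B$ passes, by (5) and Lemma 2(ii).

Lemma 1 shows that $\tau(D)>0$ almost surely. Draw a spanning tree of $D$ with probability proportional to $\prod_eJ_e$. Say that $(B,w)$ *hangs* if the tree edges meeting $B$ form a spanning tree of $B+w$. The other edges then span $D\setminus B$, so this event has probability

$$\tau(B+w)\,\tau(D\setminus B)/\tau(D).$$

Contracting $D\setminus B$ to one vertex gives a graph with spanning tree sum $\det(\Lambda+\operatorname{diag}\bar z)$. A spanning tree of that graph and a spanning tree of $D\setminus B$ together form a spanning tree of $D$. Thus

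$$\tau(D)\ge\tau(D\setminus B)\det(\Lambda+\operatorname{diag}\bar z).$$

A pair that is not good therefore hangs with probability less than $4^{-K}$. There are at most $K2^K\le4^K$ pairs. So some tree of positive weight has only good hanging pairs. Fix such a tree. Its hanging pairs have $\det\Lambda>0$, and hence their sets pass.

We show by induction on $|B|$ that the set of every hanging pair $(B,w)$ is listed. Singletons are listed initially. For $|B|\ge2$ there are two cases.

- If $w$ has several tree neighbors in $B$, then $B$ splits into two nonempty sets that both hang at $w$.
- If $w$ has one such neighbor $s$, then $B=\{s\}\cup(B-s)$, and $(B-s,s)$ hangs.

In both cases $B$ is a union of two listed sets, passes, and has fewer than $K$ elements. Finally, either $D-r$ is empty or $(D-r,r)$ hangs. ■

**Lemma 4.** The expected number of passing sets with fewer than $K$ elements is at most $n2^{11K}$.

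*Proof:* Fix $B$ of size $k<K$, a pivot $w$, a vector $z\in\mathcal Z(\Lambda)$, and one of the $2^k$ possibilities for $A\cap B$. Condition on the values outside $B$. As in Step 2 of Lemma 1, this determines $A$. For fixed signs $\sigma_s$, the middle term of (4) is then a constant plus $\sum_{s\in B'}\sigma_su_s$.

Give the graph on $B+w$ the weights $\tilde J$ obtained by adding $z_s$ to each edge $sw$. If two vectors $(\sigma_su_s)_{s\in B}$ satisfy (4), their difference $g$ satisfies

$$|g(B')|\le\tilde J\big(B',(B+w)\setminus B'\big),\qquad\forall B'\subseteq B.$$

Apply Fact 1 with each edge available in both directions. It shows that $g$ lies in the zonotope $\sum_e[-\tilde J_e,\tilde J_e]\chi_e$, where $\chi_e$ is the signed incidence vector of $e$ with coordinate $w$ deleted.

The volume of a zonotope in $\mathbb R^k$ is the sum of the absolute determinants of all $k$-subsets of its generating segments [19]. Here only spanning trees contribute, so the volume is $2^k\det(\Lambda+\operatorname{diag}z)$. The solutions of (4) lie in a translate of this zonotope.

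Sum over $A\cap B$ and $z$, using Lemma 2(i). The probability that $B$ passes with pivot $w$ is at most

$$2^k\cdot2^{2K+2k}\cdot2^k\cdot2^{2K+k}\,\tau(B+w)\prod_{s\in B}\phi_s\le2^{9K}\tau(B+w)\prod_{s\in B}\phi_s.$$

There are $(k+1)^{k-1}$ trees on the labels $\{0,\dots,k\}$. Place $w$ at label 0 and sum the weight over all placements of flows at the other labels, starting from the leaves. Each tree contributes at most $\kappa^k$. Each spanning tree of each set $B+w$ is counted $k!$ times. Hence

$$\sum_{|B|=k}\tau(B+w)\prod_{s\in B}\phi_s\le\frac{(k+1)^{k-1}\kappa^k}{k!}\le e^k.$$

Summing over $w$ and $k<K$ gives at most $n2^{9K}e^K\le n2^{11K}$. ■

*Proof of Theorem 2:* For each event, Theorem 1 gives $\mathbb P(|D|>K)\le\delta_0/2$. By Lemma 4 and Markov's inequality, the list overflows with probability at most $\delta_0/2$.

These failures are defined in terms of $A^0$ and $A^1$ for a fixed pair $(S,r)$, so no conditioning on earlier events is involved. With probability at least $1-\delta$, none occurs. Induction over the events then shows that the algorithm starts each nontrivial event from $A^0$ or $A^1$ as assumed, and finds the other by Lemma 3.

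Step 2 examines $n^22^{O(K)}/\delta_0^2$ pairs. Each test involves at most $n$ pivots, $2^{4K}$ vectors, and $2^K$ inequalities. An evaluation of $H$ takes one evaluation of $f$ and $O(n)$ additions. Since $2^K$ is at most a power of $2/\delta_0$ depending only on $\kappa$, the time bound follows. ■

*Precision.* Every nontrivial comparison involving $H$ contains some $u_s$ with coefficient $\pm1$. Since $K\le n$, only $2^{O(n)}$ such comparisons are possible. With probability at least $1-\delta$, all have margin at least $\delta2^{-O(n)}/\max_s\phi_s$. So polynomially many bits of $u$ and $f$ suffice.

## Appendix D: Proof of Theorem 3

*Proof:* Add the flows outside $S_t$ to $S_t$ in a fixed order. For each such flow $r$, we have $(M^j)_{rt}=0$ for $j\le\rho$. By Theorem 1, adding $r$ changes the decision for $t$ with probability at most $\sum_{j>\rho}(M^j)_{rt}$. Summing over $r$ and $t$ gives

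$$\mathbb P\big(\exists t:\ t\in A^*(S_t)\triangle A^*(R)\big)\le\frac{n\kappa^{\rho+1}}{1-\kappa}\le\frac\delta2.$$

The data collected in $O(\rho+1)$ rounds determine $f$ on subsets of $S_t$ up to an additive constant. The $n$ local computations fail with total probability at most $\delta/2$. ■

## Appendix E: Proof of Theorem 4

*Proof:* Choose a rational $\eta\in(0,1/2]$ with $1+2\eta\le\kappa$, and let $\beta=\eta/3$.

*The network.* Take a graph with $p$ vertices, edge set $E$, and maximum degree at most 3. For each vertex $i$, create two groups $X_i,Y_i$ of $N$ real-time flows. Set

$$J_{st}=\frac{1+\eta}{N}\ \ (s\in X_i,\ t\in Y_i),\qquad J_{st}=\frac\beta N\ \ (s\in X_i,\ t\in X_j,\ ij\in E),$$

symmetrically, with all other entries zero. The row sums $d_s$ lie in $(1,1+2\eta]$.

For each pair with $J_{st}>0$, create a link of capacity 2. It is used by $s$, $t$, and an elastic flow with utility $J_{st}(2x-x^2/2)$ on $[0,2]$. Let $u_s=d_s+\omega_s$, with the $\omega_s$ independent and uniform on $[-1/2,1/2]$.

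The elastic rate on the link is $2-a_s-a_t$, and its utility is

$$J_{st}\big[\tfrac94-a_s-a_t-(a_s-\tfrac12)(a_t-\tfrac12)\big].$$

Thus (2) holds with $J^+=0$ and $J^-=J$. The network is elementary, its index is at most $\kappa$, and its routes have at most $4N$ links. Total utility lies in $[0,9pN]$.

Let $\xi_i+1/2$ and $\zeta_i+1/2$ be the admitted fractions of $X_i$ and $Y_i$. For a constant $H_0$,

$$H(A)=H_0+\omega(A)-N(1+\eta)\sum_i\xi_i\zeta_i-N\beta\sum_{ij\in E}\xi_i\xi_j.$$

*The random term.* For a group $X$, let $N_X(\theta)=\#\{s\in X:\omega_s>\theta\}$ and

$$Z_X=\int_{-1/2}^{1/2}\big|N_X(\theta)-N(\tfrac12-\theta)\big|\,d\theta.$$

The binomial variance gives $\mathbb EZ_X\le\sqrt N/2$. If $B\subseteq X$ has $N(\xi+1/2)$ elements, then

$$\omega(B)\le\int_{-1/2}^{1/2}\min\{|B|,N_X(\theta)\}\,d\theta-\frac{|B|}2\le N\Big(\frac18-\frac{\xi^2}2\Big)+Z_X.$$

Also $\omega(X)\ge-Z_X$. Let $Z$ be the sum of $Z_X$ over all $2p$ groups, so that $\mathbb EZ\le p\sqrt N$. Define

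$$\Phi(A)=H_0+\frac{pN}4-N\eta\sum_i\xi_i\zeta_i-N\beta\sum_{ij\in E}\xi_i\xi_j.$$

Call $A$ *pure* if at each vertex it admits one whole group and none of the other. Dropping the nonpositive terms $-N(\xi_i+\zeta_i)^2/2$, which vanish for pure sets, gives

$$H(A)\le\Phi(A)+Z\ \text{ for all }A,\qquad H(A)\ge\Phi(A)-Z\ \text{ for pure }A.\tag{6}$$

*Part (a).* There is an $\alpha>0$ such that finding a cut with at least $1-\alpha$ times the maximum size is NP-hard on cubic graphs [20]. Apply the construction to a cubic graph with maximum cut size $C^*$, and note that $C^*\ge3p/4$.

Let $C(\xi)=\sum_{ij\in E}(1/2-2\xi_i\xi_j)$. This function is multilinear and equals the cut size at each corner of $[-1/2,1/2]^p$. Rounding one coordinate at a time therefore produces a cut of size at least $C(\xi)$.

Suppose $A$ attains a fraction $1-\varepsilon$ of the optimum. Compare it with the pure set of a maximum cut, using (6) and $-\xi_i\zeta_i\le1/4$. This gives

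$$\frac{N\beta}2\big(C^*-C(\xi)\big)\le9\varepsilon pN+2Z.$$

With probability at least $9/10$ we have $Z\le10p\sqrt N$, and then

$$C(\xi)\ge C^*-\frac p\beta\Big(18\varepsilon+\frac{40}{\sqrt N}\Big).$$

Choose constants $\varepsilon$ and $N$, depending only on $\kappa$, so that this is at least $(1-\alpha)C^*$. Set $d=4N$.

The reduction samples the bits of the values that the assumed algorithm reads. It finds the required cut with probability at least $2/3-1/10$, and repetition amplifies this probability. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Part (b).* Use a graph with one vertex, so that $n=2N$. Let $k=\lceil9\sqrt N/\eta\rceil$, with $N$ large enough that $k\le N/4$. Let $S_X$ omit $k$ fixed flows of $X_1$, and let $S_Y$ omit $k$ fixed flows of $Y_1$. Each of these sets contains a pure set.

With probability at least $1/2$ we have $Z\le2\sqrt N$. By (6), both $A^*(S_X)$ and $A^*(S_Y)$ then satisfy

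$$-\xi\zeta\ge\frac14-\frac{2Z}{\eta N}>\frac14-\frac k{2N}.$$

So $\xi$ and $\zeta$ have opposite signs, and both exceed $1/2-k/N\ge1/4$ in absolute value.

In $S_X$ we have $\xi\le1/2-k/N$, which forces $\xi<-1/4$. In $S_Y$ the same argument forces $\zeta<0$, and hence $\xi>1/4$. The two optima thus differ in at least $N/4$ decisions in expectation.

A fixed sequence of $2k$ arrivals and departures leads from $S_X$ to $S_Y$. One of its events changes at least $N/(8k)=\Omega(\sqrt n)$ decisions in expectation. ■
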